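\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{spt}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Sbb}{\mathbb S}
\newcommand{\Wq}{W_{\mathrm{quasi}}}
\newcommand{\Wt}{\widetilde W}
\newcommand{\Jm}{J^r_{\mathrm{mom}}}
\newcommand{\JmR}{J^r_{\mathrm{mom},R}}
\newcommand{\JlR}{J^r_{\mathrm{lin},R}}
\newcommand{\JnR}{J^r_{\mathrm{null},R}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Wrinkling fronts and exact convergence rates of semidefinite relaxations in nonlinear elasticity}
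\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elasticity problems with a coercive polynomial stored energy that is convex in the Cauchy-Green strain tensor can be solved with the moment-sum-of-squares (SOS) hierarchy. Henrion, Korda, Kru\v z\'{\i}k and Sehnalov\'a proved that the first relaxation is exact when the energy is SOS convex in the strain and the boundary condition is linear. We quantify how this fails for nonlinear boundary conditions. Suppose that a Lipschitz minimizer of the relaxed problem has a wrinkling front: an interior hypersurface near which the minimizer is $\mathscr C^{1,1}$ and across which its stress has a corner. Then the relaxation of order $r$ misses the minimum by at least $c\,r^{-3}$. This exponent is sharp. For every coercive SOS convex energy with a nondegenerate stress-free state, in every dimension $n\ge2$, we construct real analytic boundary data, arbitrarily close to the identity, for which the error is exactly of order $r^{-3}$. For the planar Saint Venant-Kirchhoff energy with zero Poisson ratio, the same rate occurs with quadratic data on a disk and with cubic diffeomorphisms on an annulus. In these examples, the rate does not improve when sums of squares are replaced by nonnegative polynomials and all null Lagrangians of the same degree are added as constraints.
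\end{abstract}

\section{Introduction}

\subsection{Stored energies convex in the strain tensor}

Let $n\ge2$ and let $\Omega\subset\R^n$ be a bounded Lipschitz domain whose closure is described by finitely many polynomial inequalities $g_j(x)\ge0$. Given a Lipschitz map $y_\partial:\overline\Omega\to\R^n$, we consider the problem
\begin{equation}\label{eq:cov}
J:=\inf\Bigl\{\int_\Omega W(\nabla y(x))\,dx\ :\ y\in y_\partial+\mathscr W^{1,p}_0(\Omega;\R^n)\Bigr\}.
\end{equation}
The stored energy has the frame indifferent form $W(F)=\Wt(F^TF)$, where $\Wt$ is a polynomial on the space $\Sbb^n$ of symmetric matrices. The following assumption is in force throughout.

\begin{assumption}[Growth and strain convexity]\label{ass:convex}
The polynomial $\Wt$ is nonnegative and convex on the semidefinite cone $\Sbb^n_+$, and $c_1|F|^p-c_0\le W(F)\le c_2(1+|F|^p)$ for some $p>1$ and $c_0,c_1,c_2>0$.
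\end{assumption}

The infimum need not be attained, because a compressed body lowers its energy by wrinkling. By the relaxation theorem \cite[Thm.~9.1]{Dacorogna}, $J$ is also the minimum of the \emph{relaxed problem}, in which $W$ is replaced by its quasiconvex envelope $\Wq$. By results of Pipkin \cite{Pipkin} and Le Dret and Raoult \cite{LDR}, see \cite[Thm.~2]{HKKS}, this envelope is convex and
\begin{equation}\label{eq:proj}
\Wq(F)=\min_{P\succeq0}\Wt(F^TF+P).
\end{equation}

Our upper bounds on the relaxation error require a second assumption. It holds for every Saint Venant-Kirchhoff (SVK) energy with positive definite stiffness, isotropic or not.

\begin{assumption}[SOS convexity and nondegenerate stress-free state]\label{ass:sos}
The polynomial $X:D^2\Wt(C)X$ is SOS in $(C,X)\in\Sbb^n\times\Sbb^n$. Moreover, $\Wt(I)=0$, $D\Wt(I)=0$ and $D^2\Wt(I)$ is positive definite.
\end{assumption}

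\subsection{Semidefinite relaxations}

We recall the moment-SOS hierarchy of \cite{HKKS}, which is built on the occupation measure formulation of \cite{KHL}. The variables are $(x,y,Z)\in\R^n\times\R^n\times\R^{n\times n}$. The total divergence of a vector field $\phi(x,y)$ is
\[
\mathcal D\phi:=\sum_i\partial_{x_i}\phi_i+\sum_{i,j}Z_{ji}\,\partial_{y_j}\phi_i .
\]
Let $g_0:=1$, and let $r_{\min}$ be the least $r$ such that $W$ and all $g_j$ have degree at most $2r$. For $r\ge r_{\min}$, the relaxation of order $r$ is the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\Jm:=\inf_\ell\ &\ell(W)\\
\text{s.t. }&\ell(g_jq^2)\ge0&&\text{if }\deg(g_jq^2)\le2r,\\
&\ell(\mathcal D\phi)=\int_\Omega\mathcal D\phi(x,y_\partial,\nabla y_\partial)\,dx&&\text{if }\deg\phi\le2r,
\end{aligned}
\end{equation}
over linear functionals $\ell$ on the polynomials in $(x,y,Z)$ of degree at most $2r$. The equalities are the Stokes constraints. Their right-hand sides depend only on the trace of $y_\partial$. We write $\JmR$ for the value obtained by adding $R^2-|y|^2-|Z|^2$ to the list of the $g_j$, so that $\Jm\le\JmR$.

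It is proved in \cite{HKKS}, building on \cite{HKKR}, that $\JmR\to J$ when first $r\to\infty$ and then $R\to\infty$. If $\Wt$ is SOS convex and $y_\partial$ is linear, then already $J^{r_{\min}}_{\mathrm{mom}}=J$ \cite[Thm.~4]{HKKS}. The authors of \cite{HKKS} do not expect the first relaxation to be exact for nonlinear data, and their bounds for a quadratic boundary condition are still increasing at order $4$. They list conditions for finite convergence among their open questions.

\subsection{A model problem with a wrinkling front}

Take $n=2$ and the SVK energy with zero Poisson ratio,
\begin{equation}\label{eq:svk}
W(F)=|F^TF-I|^2 .
\end{equation}
Let $\Omega$ be an annulus. Shrink its inner circle and dilate its outer circle, by amounts that may be arbitrarily small. The material circles near the hole are shortened, so they wrinkle and carry no stress. Those near the outer boundary are stretched. The hoop stress thus vanishes up to some radius and grows linearly beyond it. This is a Dirichlet version of the Lam\'e problem, a standard model of tensional wrinkling \cite{Davidovitch,BellaKohn}.

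The domain, the energy and the boundary condition are all polynomial here, but the stress has a corner along an interior circle. We will see that this corner determines the speed of the hierarchy.

\subsection{Convergence rates in earlier work}

For static polynomial optimization, lower bounds on the error of the hierarchy are known, see e.g.\ \cite{BaldiSlot} for the hypercube and \cite{HenrionSafey} for the tight rate $r^{-2}$ in one variable. For problems on occupation measures, upper bounds on the error were obtained in \cite{KHJ} for optimal control and in \cite{STL} for generalized moment problems. Both papers approximate a dual solution by polynomials, and our upper bounds follow the same principle. It is also suggested in \cite{KHJ} that the limits of polynomial approximation restrict the achievable rate. The dual problem that we use is the pointwise dual relaxation studied in \cite{FantuzziTobasco}. We are not aware of an earlier lower bound on the rate of \eqref{eq:sdp} for the energies of \cite{HKKS}.

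Such a bound does not follow directly from classical inverse approximation theorems, because the test fields $\phi$ may be nonlinear in $y$. The stress of a minimizer $y^*$ is approximated by $\partial_y\phi(x,y^*(x))$. This is not a polynomial in $x$, and it may have singularities exactly where the stress has them.

\subsection{Contribution}

\begin{enumerate}
\item Under Assumption~\ref{ass:convex}, we show in Theorem~\ref{thm:lower} that a wrinkling front, in the sense of Definition~\ref{def:front}, forces an error of at least $c\,r^{-3}$. The bound is uniform in large $R$, and it holds even if $\ell$ is required to come from a measure. If the minimizer is $\mathscr C^{2,1}$ near the front, it also holds after adding the constraints given by all null Lagrangians, such as the minors of $Z$.

\item For \emph{every} energy satisfying Assumptions~\ref{ass:convex} and~\ref{ass:sos} and every domain as above, we construct in Theorem~\ref{thm:every} real analytic boundary data, arbitrarily close to the identity, for which the error is exactly of order $r^{-3}$. Hence there is no such energy for which \cite[Thm.~4]{HKKS} extends to a neighborhood of the linear data, even at a higher order depending on the data.

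\item For the energy \eqref{eq:svk}, we obtain the same exact rate with polynomial data. Theorem~\ref{thm:annulus} splits a two-parameter family of Lam\'e problems into three regimes: exactness, at least geometric convergence, and the rate $r^{-3}$. Theorem~\ref{thm:disk} shows that the rate $r^{-3}$ already occurs for quadratic data on a disk.
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:stress} collects facts on the relaxed stress. Section~\ref{sec:lower} proves the lower bound on the error, and Section~\ref{sec:upper} prepares the certificates for the matching upper bounds. Section~\ref{sec:every} treats general energies and Section~\ref{sec:examples} the polynomial examples. Section~\ref{sec:conclusion} lists open questions.

We write $t_\pm:=\max(\pm t,0)$ and $A:B:=\tr(A^TB)$. The divergence of a matrix field is taken row by row. The constants in $\lesssim$ and $O(\cdot)$ may depend on the problem and on the chosen minimizer, but not on $r$, $R$ or the degree parameter $m$. For the classical theorems of Jackson, Bernstein and Markov we refer to \cite{DeVoreLorentz}.

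\section{Relaxed stress}\label{sec:stress}

The next lemma belongs to the theory of \cite{Pipkin,LDR}. We include its short proof.

\begin{lemma}[Relaxed energy]\label{lem:relaxed}
\leavevmode
\begin{enumerate}
\item[(a)] For every $F$ there is a finitely supported probability measure $\nu$ on $\{Z:W(Z)=\Wq(F)\}$ such that $\int N\,d\nu=N(F)$ whenever $N$ is affine along rank-one lines.
\item[(b)] The function $\Wq$ is differentiable and $D\Wq$ is locally Lipschitz.
\item[(c)] If $P\succeq0$, $T:=D\Wt(F^TF+P)\succeq0$ and $T:P=0$, then $\Wq(F)=\Wt(F^TF+P)$ and $D\Wq(F)=2FT$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write an optimal $P$ in \eqref{eq:proj} as a sum of nonzero terms $z\otimes z$. By iteration, it suffices to split an arbitrary matrix $F$ along a rank-one line into two matrices with $F_\pm^TF_\pm=F^TF+z\otimes z$. If $F$ is singular, take $F_\pm=F\pm a\otimes z$ with a unit vector $a\in\ker F^T$. Otherwise take $F_\pm=F+s_\pm a\otimes z$, where $a=F^{-T}z$ and $s_-<0<s_+$ solve $|a|^2s^2+2s=1$.

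(b) For $F$ in a bounded set, the supports of the measures $\nu$ stay bounded, by coercivity. Jensen's inequality and Taylor's formula give
\[
\Wq(F+H)\le\int W(Z+H)\,d\nu\le\Wq(F)+\Bigl(\int DW\,d\nu\Bigr):H+M|H|^2,
\]
with $M$ uniform for $F$ and $H$ in bounded sets. A convex function with such upper bounds has a locally Lipschitz gradient.

(c) Let $\bar C:=F^TF+P$. For all $Z$,
\[
W(Z)\ge\Wt(\bar C)+T:(Z^TZ-F^TF)\ge\Wt(\bar C)+2FT:(Z-F).
\]
This affine minorant of $W$ lies below $\Wq$, and it touches $\Wq$ at $F$ by \eqref{eq:proj}.
\end{proof}

The \emph{stress} of a Lipschitz minimizer $y^*$ of the relaxed problem is $S:=D\Wq(\nabla y^*)$. It satisfies $\dv S=0$ in the weak sense. A \emph{relaxed equilibrium} is a Lipschitz admissible map $y^*$ together with a bounded field $P\succeq0$ such that
\begin{equation}\label{eq:equilibrium}
T\succeq0,\qquad T:P=0,\qquad\dv(FT)=0,
\end{equation}
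where $F:=\nabla y^*$, $\bar C:=F^TF+P$ and $T:=D\Wt(\bar C)$. By Lemma~\ref{lem:relaxed}(c) and convexity, $y^*$ then minimizes the relaxed problem, with $S=2FT$ and $J=\int_\Omega\Wt(\bar C)\,dx$.

\begin{definition}[Wrinkling front]\label{def:front}
A Lipschitz minimizer $y^*$ of the relaxed problem has a wrinkling front at $x_0\in\Omega$ if, in a neighborhood of $x_0$, it is of class $\mathscr C^{1,1}$ and
\[
S=S_0+\zeta_+S_1,
\]
where the matrix fields $S_0,S_1$ and the scalar function $\zeta$ are $\mathscr C^1$, with $\zeta(x_0)=0$, $\nabla\zeta(x_0)\ne0$ and $S_1(x_0)\ne0$.
\end{definition}

\section{Lower bound at a wrinkling front}\label{sec:lower}

We prove the lower bound for two relaxations that are stronger than \eqref{eq:sdp}. By a \emph{null Lagrangian} we mean a polynomial $N(x,y,Z)$ that is affine in $Z$ along rank-one lines and for which
\[
b(N):=\int_\Omega N(x,y(x),\nabla y(x))\,dx
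\]
takes the same value for all Lipschitz admissible $y$. Examples are the polynomials $\mathcal D\phi$ and the minors of $Z$. Moment constraints on minors are proposed in \cite[Sec.~7]{HKKS}, and used in \cite{FHKMW} to compute polyconvex envelopes.

Let $K_R:=\{(x,y,Z):x\in\overline\Omega,\ |y|^2+|Z|^2\le R^2\}$, and let $\mathcal N$ be a finite-dimensional space of null Lagrangians containing the constants. The minimax theorem, applied on the weak-$*$ compact set of measures of mass $|\Omega|$ on $K_R$, gives
\begin{equation}\label{eq:duality}
\begin{aligned}
&\inf\Bigl\{\int W\,d\mu:\ \mu\in\mathcal M_+(K_R),\ \int N\,d\mu=b(N)\ \ \forall N\in\mathcal N\Bigr\}\\
&\qquad=\sup\bigl\{b(N):\ N\in\mathcal N,\ N\le W\text{ on }K_R\bigr\}.
\end{aligned}
\end{equation}
We denote this value by $\JlR$ when $\mathcal N=\{\mathcal D\phi:\deg\phi\le2r\}$, and by $\JnR$ when $\mathcal N$ consists of all null Lagrangians of degree at most $2r$. Both values are nondecreasing in $r$ and nonincreasing in $R$, and
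\begin{equation}\label{eq:chain}
\Jm\le\JmR\le\JlR\le\JnR .
\end{equation}

We need a local inverse approximation estimate of Bernstein type. Set $\psi(e):=\min(|e|,e^2)$, and note that $\psi(e+e')\le4\psi(e)+4\psi(e')$.

\begin{lemma}[Approximation of a corner]\label{lem:corner}
There are $\eta,c>0$ such that the following holds for every $M>0$ and all $m\ge m_0(M)$, with $w:=m^{-7/8}$. Let $Q$ be a polynomial of degree at most $m$ with $|Q|\le m^M$ on $[-1,1]$, and let $g$ be continuous with $\bigl|g(t)-|t|\bigr|\le\eta|t|$ on $[-w,w]$. Then
\[
\int_{-w}^w\psi(g-Q)\,dt\ge c\,m^{-3}.
\]
\end{lemma}

\begin{proof}
Choose a real even Schwartz function $\kappa$ whose Fourier transform is supported in $\{2\le|\omega|\le3\}$ and such that $\int|u|\kappa(u)\,du=1$. This is possible because the Fourier transform of $|u|$ equals $-2/\omega^2$ away from the origin. Let $\eta:=(4\int|u\kappa(u)|\,du)^{-1}$ and $w':=\arcsin w$.

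Since $Q(\sin s)$ is a trigonometric polynomial of degree at most $m$, we have $\int_\R Q(\sin s)\kappa(ms)\,ds=0$. Therefore
\[
\Bigl|\int_{-w'}^{w'}Q(\sin s)\kappa(ms)\,ds\Bigr|\le m^{M-1}\int_{|u|\ge m^{1/8}}|\kappa(u)|\,du=o(m^{-2}).
\]
By dominated convergence, $\int_{-w'}^{w'}|\sin s|\,\kappa(ms)\,ds=(1+o(1))m^{-2}$. Replacing $|\sin s|$ by $g(\sin s)$ changes this integral by at most $m^{-2}/4$. Hence $e(s):=(g-Q)(\sin s)$ satisfies
\[
\int_{-w'}^{w'}e(s)\kappa(ms)\,ds\ge\tfrac12m^{-2}
\]
for large $m$. Now use the inequality $\psi(e)\ge eh-h^2$, valid for $|h|\le1$, with $h=\lambda m^{-1}\kappa(ms)$ and $\lambda:=(4\int\kappa^2)^{-1}$. It gives $\int_{-w'}^{w'}\psi(e)\,ds\ge\lambda m^{-3}/4$. The substitution $t=\sin s$ concludes the proof.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumption~\ref{ass:convex}, suppose that a Lipschitz minimizer $y^*$ of the relaxed problem has a wrinkling front at $x_0$. Then there are $c,R_0>0$ such that
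\[
\Jm\le\JmR\le\JlR\le J-c\,r^{-3}\qquad\text{for all }r\ge r_{\min},\ R\ge R_0 .
\]
If $y^*$ is of class $\mathscr C^{2,1}$ near $x_0$, then the same bound holds for $\JnR$.
\end{theorem}

The idea is that an almost optimal dual solution approximates the stress on a whole tube around the graph of $y^*$. This tube is thick enough to contain straight segments much longer than $1/r$, and on such segments the dual solution is a univariate polynomial of degree at most $2r$.

\begin{proof}
Assume $x_0=0$, and let $B_\rho$ be the ball of radius $\rho$ around $0$. The map $j:=(y^*,\nabla y^*)$ takes values in $\R^d$, $d:=n+n^2$, and is Lipschitz near $0$. Choose $\delta\le1/4$ such that $\overline B_{4\delta}$ lies in the neighborhood of Definition~\ref{def:front} and $\delta\operatorname{Lip}(j|_{B_{4\delta}})\le1/32$. Let $\chi\in\mathscr C_c^\infty(B_{4\delta})$ equal $1$ on $B_{3\delta}$. For $(a,A)\in\R^n\times\R^{n\times n}$ with $|(a,A)|\le2$, define the admissible deformations
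\[
y_{a,A}(x):=y^*(x)+\chi(x)(a+Ax).
\]
Let $L$ be such that $|y_{a,A}|,|\nabla y_{a,A}|\le L-2$ for all of them. By coercivity, we can choose $R_0$ such that $L^2+|Z|^2\le R_0^2$ whenever $W(Z)\le\max_{|F|\le L}W(F)$.

By monotonicity, it suffices to treat $R=R_0$ and large $m:=2r$. Let $N$ be feasible for the supremum in \eqref{eq:duality}, and put $\varepsilon:=J-b(N)$. We must show that $\varepsilon\gtrsim m^{-3}$, so we may assume $\varepsilon\le1$. No constant below depends on $N$.

\emph{Step 1: passing to the envelope.} Let $G(x,y,F):=\Wq(F)-N(x,y,F)$. Integrating $W-N\ge0$ against the measure of Lemma~\ref{lem:relaxed}(a) gives
\begin{equation}\label{eq:Gpos}
G(x,y,F)\ge0\qquad\text{for }x\in\overline\Omega,\ |y|\le L,\ |F|\le L .
\end{equation}
In particular, $\varepsilon=\int_\Omega G(x,j(x))\,dx\ge0$.

\emph{Step 2: averaging over a tube.} By Lemma~\ref{lem:relaxed}(b) and $\dv S=0$,
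\[
\int_\Omega G(x,y_{a,A},\nabla y_{a,A})\,dx=\int_\Omega\Wq(\nabla y_{a,A})\,dx-b(N)\lesssim\varepsilon+|(a,A)|^2 .
\]
By \eqref{eq:Gpos}, we may restrict the first integral to $B_{3\delta}$. There, $(y_{a,A},\nabla y_{a,A})=j(x)+v$ with $v=(a+Ax,A)$. For fixed $x$, the linear map $(a,A)\mapsto v$ preserves volume, and its inverse has norm at most $2$. Integration over $|(a,A)|\le2h$ therefore yields
\begin{equation}\label{eq:tube}
h^{-d}\int_{B_{3\delta}}\int_{|v|\le h}G(x,j(x)+v)\,dv\,dx\lesssim\varepsilon+h^2,\qquad\text{uniformly for }0<h\le1.
\end{equation}

\emph{Step 3: an a priori bound.} The convex body $\mathcal Q:=\overline B_{3\delta}\times\{z\in\R^d:|z-j(0)|\le1/2\}$ lies in the tube of radius $h=1$. Since $\Wq$ is bounded on $\mathcal Q$, \eqref{eq:Gpos} and \eqref{eq:tube} give $\|N\|_{\mathscr L^1(\mathcal Q)}\lesssim1$. Markov's inequality on $\mathcal Q$ states that $\sup|\nabla N|\lesssim m^2\sup|N|$. It follows that $|N|\ge\frac12\sup|N|$ on a subset of $\mathcal Q$ of measure $\gtrsim m^{-2(n+d)}$. Hence
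\begin{equation}\label{eq:apriori}
\sup_{\mathcal Q}|\nabla N|\lesssim m^{2(n+d)+2}.
\end{equation}

\emph{Step 4: approximation of the stress.} Choose indices with $(S_1)_{ik}(0)\ne0$, and let $\Pi:=\partial N/\partial Z_{ik}$. Let $x\in B_{3\delta}$ and $(y,F)=j(x)+v$ with $|v|\le1$. Since $N$ is affine in the direction $e_i\otimes e_k$, Lemma~\ref{lem:relaxed}(b) gives a constant $M$ such that
\[
0\le G(x,y,F+s\,e_i\otimes e_k)\le G(x,y,F)+s\bigl(D\Wq(F)_{ik}-\Pi(x,y,F)\bigr)+Ms^2
\]
for $|s|\le1$. Optimizing over $s$, we get $\psi(D\Wq(F)_{ik}-\Pi)\lesssim G$. Moreover, $|D\Wq(F)-S(x)|\lesssim|v|$. Thus \eqref{eq:tube} implies
\begin{equation}\label{eq:stressapprox}
h^{-d}\int_{B_{3\delta}}\int_{|v|\le h}\psi\bigl(S_{ik}(x)-\Pi(x,j(x)+v)\bigr)\,dv\,dx\lesssim\varepsilon+h^2 .
\end{equation}

\emph{Step 5: straight segments.} Take $h:=m^{-8/5}$ and $w:=m^{-7/8}$, so that $w^2=o(h)$ and $h^2=o(m^{-3})$. Let $e:=\nabla\zeta(0)/|\nabla\zeta(0)|$. For $\omega$ in a small ball $U\subset e^\perp$, the implicit function theorem gives a zero $x_\omega\in B_\delta\cap(\omega+\R e)$ of $\zeta$, depending continuously on $\omega$. Put $x_\omega(t):=x_\omega+\delta te$ for $|t|\le1$. By Definition~\ref{def:front}, after shrinking $U$,
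\begin{equation}\label{eq:corner}
S_{ik}(x_\omega(t))=l_\omega(t)+\lambda_\omega|t|+o(|t|)\qquad\text{as }t\to0,
\end{equation}
uniformly in $\omega$. Here $l_\omega$ is affine with bounded coefficients, and $\lambda_\omega=\frac\delta2\,\partial_e\zeta(x_\omega)\,(S_1)_{ik}(x_\omega)$ is bounded and bounded away from zero.

Define
\[
j_\omega(t):=
\begin{cases}
\bigl(y^*(x_\omega)+\delta t\,\partial_ey^*(x_\omega),\ \nabla y^*(x_\omega(t))\bigr)&\text{for the bound on }\JlR,\\[2pt]
j(x_\omega)+\delta t\,\partial_ej(x_\omega)&\text{for the bound on }\JnR.
\end{cases}
\]
In both cases, the assumed regularity of $y^*$ gives $|j_\omega(t)-j(x_\omega(t))|\lesssim t^2$. In the first case $\Pi$ does not depend on $Z$, and in the second case $j_\omega$ is affine. So in both cases
\[
Q_{\omega,v}(t):=\Pi\bigl(x_\omega(t),j_\omega(t)+v\bigr)
\]
is a polynomial in $t$ of degree at most $m$. For $|t|\le1$ and $|v|\le h/2$, the argument of $\Pi$ lies in $\mathcal Q$. By \eqref{eq:apriori} and \eqref{eq:corner}, Lemma~\ref{lem:corner} applies to $(Q_{\omega,v}-l_\omega)/\lambda_\omega$ for large $m$, and gives
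\begin{equation}\label{eq:segment}
\int_{-w}^w\psi\bigl(S_{ik}(x_\omega(t))-Q_{\omega,v}(t)\bigr)\,dt\gtrsim m^{-3}.
\end{equation}

The map $(\omega,t)\mapsto x_\omega(t)$ is injective and multiplies volumes by $\delta$. For $|t|\le w$ and large $m$, the translation $v\mapsto v+j_\omega(t)-j(x_\omega(t))$ maps $\{|v|\le h/2\}$ into $\{|v|\le h\}$. Integrating \eqref{eq:segment} over $\omega\in U$ and $|v|\le h/2$ and comparing with \eqref{eq:stressapprox}, we obtain $m^{-3}\lesssim\varepsilon+h^2$. Since $h^2=o(m^{-3})$, the theorem follows.
\end{proof}

\begin{remark}[Large truncation radii]\label{rem:R}
Step 1 does not use the front. Whenever the relaxed problem has a Lipschitz minimizer, it shows that $\JnR\le J$ for all $r$ once $R$ is large. All the values in \eqref{eq:chain} then lie between $\Jm$ and $J$.
\end{remark}

\section{SOS certificates}\label{sec:upper}

To bound the error from above, we approximate the stress by polynomials while preserving both its sign and the equilibrium equation. The next proposition turns such an approximation into a bound for the weakest relaxation in \eqref{eq:chain}. Let
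\[
\mathcal B(C,C'):=\Wt(C)-\Wt(C')-D\Wt(C'):(C-C').
\]
A \emph{weight} of degree at most $m$ is a sum of polynomials $g_j(x)q(x)^2$, each of degree at most $m$.

\begin{proposition}[Error of a certificate]\label{prop:certificate}
Let Assumptions~\ref{ass:convex} and~\ref{ass:sos} hold, and let $(y^*,P)$ be a relaxed equilibrium. Then $\Jm\ge0$ for all $r\ge r_{\min}$, and there is a constant $M$ with the following property.

Consider weights $\beta_1,\beta_2$, vector fields $v_1,v_2,w_1,w_2$, a symmetric matrix field $\hat C$ and a divergence-free matrix field $\hat S$, all polynomial in $x$ of degree at most $m$, with $m\ge1$. Put
\[
\hat T:=\sum_i\beta_i\,v_i\otimes v_i,\qquad E_1:=D\Wt(\hat C)-\hat T,\qquad E_2:=2\sum_i\beta_i\,w_i\otimes v_i-\hat S .
\]
Then, for $r\ge Mm$,
\begin{equation}\label{eq:certificate}
J-\Jm\le\int_\Omega\Bigl(\mathcal B(\bar C,\hat C)+\hat T:P+\sum_i\beta_i|Fv_i-w_i|^2\Bigr)dx+M\bigl(\|E_1\|_{\mathscr L^2}+\|E_2\|_{\mathscr L^2}\bigr).
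\end{equation}
\end{proposition}

\begin{proof}
We start from the integral formula used in \cite{HeltonNie}. Write $X:D^2\Wt(C)X=\sum_kq_k(C,X)^2$. With $X=C-C'$,
\[
\mathcal B(C,C')=\sum_k\int_0^1(1-s)\,q_k(C'+sX,X)^2\,ds .
\]
On univariate polynomials of bounded degree, the quadratic form $q\mapsto\int_0^1(1-s)q(s)^2ds-c\,q(0)^2$ is positive semidefinite for small $c>0$. Hence both $\mathcal B(C,C')$ and $\mathcal B(C,C')-c\,X:D^2\Wt(C')X$ are SOS. Taking $C'=I$, we see that $W(Z)-c'|Z^TZ-I|^2$ is SOS for some $c'>0$. In particular $\Jm\ge0$.

Let $\ell$ be feasible in \eqref{eq:sdp}. The right-hand side of \eqref{eq:certificate} is nonnegative, so we may assume $\ell(W)\le J$. The Stokes constraints give $\ell(q)=\int_\Omega q\,dx$ for polynomials $q(x)$ of degree less than $2r$. By the previous paragraph and the Cauchy-Schwarz inequality for $\ell$, the numbers $\ell(|Z^TZ|^2)$ and $\ell(|Z|^2)$ are bounded by a constant. Applying that inequality again,
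\begin{equation}\label{eq:residual}
|\ell(E_1:Z^TZ+E_2:Z)|\lesssim\|E_1\|_{\mathscr L^2}+\|E_2\|_{\mathscr L^2}.
\end{equation}

With $h(x):=\Wt(\hat C)-D\Wt(\hat C):\hat C-\sum_i\beta_i|w_i|^2$, expanding the squares gives the identity
\[
\Wt(C)=\mathcal B(C,\hat C)+\hat T:(C-Z^TZ)+\sum_i\beta_i|Zv_i-w_i|^2+(\hat S:Z+h)+E_1:C+E_2:Z
\]
in the independent variables $x,C,Z$. Since $\dv\hat S=0$, we have $\hat S:Z+h=\mathcal D\phi$ for $\phi=\hat S^Ty+He_1$, where $H(x)$ is a primitive of $h$ in $x_1$. Thus $\ell(\hat S:Z+h)=\int_\Omega(\hat S:F+h)\,dx$.

Now use the identity twice. Substituting $(C,Z)=(\bar C,F)$ and integrating over $\Omega$ expresses $J$. Substituting $C=Z^TZ$ and applying $\ell$ expresses $\ell(W)$, and there the first three terms contribute a nonnegative amount. All degrees are $O(m)$. Subtracting the two expressions and using \eqref{eq:residual} and the boundedness of $\bar C$ and $F$, we obtain \eqref{eq:certificate}.
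\end{proof}

The polynomials will be produced by a positive kernel of Jackson type. We let it act by multiplicative convolution, so that it commutes with the radial equilibrium equation of Section~\ref{sec:examples}. Set
\[
\Delta_m(s):=m^{-1}(1+m|s|)^{-4},
\]
and note that
\begin{equation}\label{eq:Delta}
\int_\R\bigl(\Delta_m(s)^2+|s|\Delta_m(s)\bigr)\,ds\lesssim m^{-3}.
\end{equation}

\begin{lemma}[Positive smoothing]\label{lem:smoothing}
Let $0<t_1<t_0<t_2$ and $L>0$. There are linear maps $\mathcal A_m$, from Lipschitz functions $g$ on $\R$ supported in $[t_1,t_2]$ to polynomials of degree at most $12m$, with the following properties. The constants may depend on $g$.
\begin{enumerate}
\item[(a)] If $g\ge0$, then $\mathcal A_mg\ge0$ on $\R$.
\item[(b)] If $g\in\mathscr C^{1,1}$, then $t(\mathcal A_mg)'=\mathcal A_m(tg')$.
\item[(c)] If $g'$ is Lipschitz on each side of $t_0$, then $|\mathcal A_mg(t)-g(t)|\lesssim m^{-2}+\Delta_m(t-t_0)$ on $[0,L]$.
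\item[(d)] If $t\in[0,L]$ and $g(t)=0$, then $|\mathcal A_mg(t)|\lesssim\Delta_m(\dist(t,\supp g))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\sin((2m+1)\arcsin u)/u$ is an even polynomial of degree $2m$. Let $\Lambda:=1+L/t_1$, and let $\kappa_m(s)$ be the sixth power of this polynomial at $u=(s-1)/\Lambda$, normalized to have integral $1$ over $|s-1|\le\Lambda$. On that interval, $\kappa_m(s)\lesssim m(1+m|s-1|)^{-6}$. Consequently, for $\rho\ge0$,
\begin{equation}\label{eq:kernel}
\int_{|s-1|\le\Lambda}\kappa_m(s)(s-1)^2ds\lesssim m^{-2},\qquad\int_{|s-1|\le\Lambda}\kappa_m(s)(|s-1|-\rho)_+\,ds\lesssim\Delta_m(\rho).
\end{equation}
Define $\mathcal A_mg(t):=\int_{t_1}^{t_2}\kappa_m(t/u)g(u)\,du/u$. This is a polynomial, and (a) is clear. For $t>0$ it equals $\int_0^\infty\kappa_m(s)g(t/s)\,ds/s$, which gives (b).

For $0\le t\le t_1/2$, the definition gives $|\mathcal A_mg(t)|\lesssim m^{-5}$, which is enough for (c) and (d). For $t_1/2\le t\le L$, let $g_t(s):=g(t/s)/s$ for $s>0$ and $g_t(s):=0$ otherwise. These functions are uniformly Lipschitz, they are supported in $|s-1|\le\Lambda$, and $g_t(1)=g(t)$. In case (c), with $g_t'(1)$ a one-sided derivative,
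\[
|g_t(s)-g(t)-g_t'(1)(s-1)|\lesssim(s-1)^2+\bigl(|s-1|-|t-t_0|/t_0\bigr)_+ .
\]
In case (d), $|g_t(s)|\lesssim(|s-1|-\dist(t,\supp g)/t_2)_+$. Both claims follow from \eqref{eq:kernel} and the symmetry of $\kappa_m$ about $1$.
\end{proof}

\section{Exact rate for boundary data close to the identity}\label{sec:every}

We say that the hierarchy has \emph{exact rate $r^{-3}$} if there are $c,c',R_0>0$ such that
\begin{equation}\label{eq:rate}
c\,r^{-3}\le J-\JnR\le J-\JmR\le J-\Jm\le c'r^{-3}\qquad\text{for all }r\ge r_{\min},\ R\ge R_0 .
\end{equation}

We use the following special case of the theorem of Baouendi and Goulaouic on Fuchsian Cauchy problems \cite{BG}. If $b_1,\dots,b_4$ and $U_0$ are real analytic near the origin, then the problem
\begin{equation}\label{eq:fuchs}
tU_{tt}+U_t+t\,(b_1U_{t\varphi}+b_2U_t+b_3U_\varphi)+b_4U_{\varphi\varphi}=0,\qquad U(0,\varphi)=U_0(\varphi),
\end{equation}
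has a unique real analytic solution $U(t,\varphi)$ near $(0,0)$. In their terminology, the operator is Fuchsian of order $2$ and weight $1$, and its indicial polynomial $\lambda^2$ has no integer root $\lambda\ge1$.

\begin{theorem}[Exact rate for every energy]\label{thm:every}
Let $n\ge2$ and let Assumptions~\ref{ass:convex} and~\ref{ass:sos} hold. For every $k\in\mathbb N$ and $\epsilon>0$, there is a map $y_\partial$, real analytic near $\overline\Omega$, with $\|y_\partial-\mathrm{id}\|_{\mathscr C^k(\overline\Omega)}<\epsilon$, for which the hierarchy has exact rate $r^{-3}$.
\end{theorem}

\begin{proof}
After a translation, $0\in\Omega$ and $\overline\Omega\subset[-L,L]^n$. We construct near $0$ an analytic deformation that is under uniaxial tension on one side of a hypersurface and free of stress on the other side. We then rescale it.

\emph{Step 1: uniaxial states.} Let $\Gamma$ be the analytic local inverse of $D\Wt$ with $\Gamma(0)=I$. Its derivative $\mathbb H:=D\Gamma(0)$ is positive definite. For $z\in\R^n$ near $e_1$, consider the equations
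\begin{equation}\label{eq:uniaxial}
\Gamma(\tau\,\xi\otimes\xi)\,\xi=z,\qquad z\cdot\xi=1
\end{equation}
for $(\tau,\xi)\in\R\times\R^n$ near $(0,e_1)$. Their linearization is
\[
\dot\xi+\dot\tau\,\mathbb H(e_1\otimes e_1)e_1=\dot z,\qquad\dot\xi_1=-\dot z_1 .
\]
It is uniquely solvable, with $\dot\tau=2\dot z_1/(e_1\cdot\mathbb H(e_1\otimes e_1)e_1)$. So \eqref{eq:uniaxial} defines analytic functions $\tau(z)$ and $\xi(z)$, with $\partial_1\tau(e_1)>0$. By uniqueness, $\tau(z)=0$ and $\xi(z)=z$ when $|z|=1$.

\emph{Step 2: equilibrium.} We seek an analytic function $u(x_1,x_2)$ with
\begin{equation}\label{eq:scalar}
\dv\bigl(\tau(\nabla u)\,\xi(\nabla u)\bigr)=0 .
\end{equation}
We linearize this equation by the classical hodograph transform. Restrict $z$ to the plane spanned by $e_1,e_2$. Use polar coordinates $(s,\varphi)$ in that plane, with orthonormal frame $(e_s,e_\varphi)$, and set $t:=s-1$. By Step 1, the projection of $\tau\xi$ on the plane equals $a(\varphi)\,t\,e_s+O(t^2)$ with $a(0)>0$. In the polar frame, its Jacobian matrix $A$ has entries
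\[
A_{ss}=a+O(t),\qquad A_{s\varphi}=O(t),\qquad A_{\varphi s}=O(t),\qquad A_{\varphi\varphi}=at+O(t^2).
\]
Suppose that $u$ is the Legendre transform of a function $U(z)$ with invertible Hessian $H$. Then \eqref{eq:scalar} reads $\tr(AH^{-1})=0$, that is,
\[
A_{\varphi\varphi}H_{ss}-(A_{s\varphi}+A_{\varphi s})H_{s\varphi}+A_{ss}H_{\varphi\varphi}=0,
\]
where
\[
H_{ss}=U_{tt},\qquad H_{s\varphi}=U_{t\varphi}/s-U_\varphi/s^2,\qquad H_{\varphi\varphi}=U_t/s+U_{\varphi\varphi}/s^2 .
\]
Multiplied by the analytic function $t/A_{\varphi\varphi}$, this equation takes the form \eqref{eq:fuchs}. Let $U$ be its solution with $U(0,\varphi)=\varphi$. The equation gives $U_t=0$ on $t=0$. There we have $H_{\varphi\varphi}=0$ and $H_{s\varphi}=-1$, hence $\det H=-1$. So $z\mapsto x=\nabla U(z)$ is a local analytic diffeomorphism, and $u(x):=x\cdot z-U(z)$ solves \eqref{eq:scalar}, with $\nabla u(x)=z$.

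After translations, $u(0)=0$ and $\nabla u(0)=e_1$. From now on, $\tau$ and $\xi$ stand for $\tau(\nabla u(x))$ and $\xi(\nabla u(x))$, with $x\in\R^n$ near $0$. We have $\tau(0)=0$, $\xi(0)=e_1$ and $\dv(\tau\xi)=0$. Also $\nabla\tau(0)\ne0$, since $H$ is invertible.

\emph{Step 3: the deformation.} Fix $\gamma\in(0,1)$. The field $\xi$ is transversal to $\{x_1=0\}$. We can therefore find analytic functions $y_2,\dots,y_n$ and $\theta>0$ near $0$ with
\[
\xi\cdot\nabla y_j=0,\qquad\dv(\theta\xi)=0,\qquad\text{and}\qquad y_j=\gamma x_j,\quad\theta=1\quad\text{on }\{x_1=0\}.
\]
Let $\zeta:=\tau/\theta$. Then $\nabla\zeta(0)\ne0$ and $\xi\cdot\nabla\zeta=0$, so that
\begin{equation}\label{eq:divfree}
\dv\bigl(g(\zeta)\,\theta\xi\bigr)=0\qquad\text{for every locally Lipschitz }g .
\end{equation}
Set $y^*:=(u,y_2,\dots,y_n)$ and $F:=\nabla y^*$. We have $F(0)=\diag(1,\gamma,\dots,\gamma)$. By \eqref{eq:uniaxial}, $F\xi=e_1$ and $F^TF\xi=\nabla u=\Gamma(\tau\,\xi\otimes\xi)\xi$. Define
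\[
T:=\tau_+\,\xi\otimes\xi,\qquad\bar C:=\Gamma(T),\qquad P:=\bar C-F^TF .
\]
Where $\tau\ge0$ we have $P\xi=0$. Where $\tau<0$ we have $P\xi=|\tau|\,\mathbb H(\xi\otimes\xi)\xi+O(\tau^2)$. Hence $T:P=0$ and, near $0$,
\begin{equation}\label{eq:Pxi}
|P\xi|\lesssim\tau_-\lesssim\xi\cdot P\xi .
\end{equation}
Near $0$, the quadratic form $P$ is at least $(1-\gamma^2)/2$ on unit vectors in the span of $e_2,\dots,e_n$. In the basis $(\xi,e_2,\dots,e_n)$, the Schur complement of this block is at least $c\tau_--O(\tau_-^2)$, by \eqref{eq:Pxi}. Thus $P\succeq0$ near $0$. Finally,
\begin{equation}\label{eq:S}
S=2FT=2\zeta_+\theta\,e_1\otimes\xi
\end{equation}
is divergence-free by \eqref{eq:divfree}. So \eqref{eq:equilibrium} holds near $0$.

\emph{Step 4: rescaling and the lower bound.} Replace $y^*(x)$ by $y^*(\eta x)/\eta$, and compose the other fields with $x\mapsto\eta x$. For small $\eta>0$, all the properties above hold on $[-L,L]^n$. On this cube, $|\zeta|\le1/4$ and one partial derivative of $\zeta$ does not vanish. Moreover, $y^*$, $\zeta$, $\sqrt\theta$ and $\xi$ are holomorphic and bounded on the complex polydisk of radius $2L$.

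As $\eta\to0$, the rescaled map tends to $F(0)x$ in $\mathscr C^k$. Choosing $\gamma$ close to $1$ and then $\eta$ small, we obtain boundary data $y_\partial:=y^*$ within $\epsilon$ of the identity. The pair $(y^*,P)$ is a relaxed equilibrium. The map $y^*$ is analytic, and by \eqref{eq:S} it has a wrinkling front at $0$. Theorem~\ref{thm:lower} gives the lower bound in \eqref{eq:rate}.

\emph{Step 5: approximation of the stress.} Apply Lemma~\ref{lem:smoothing} to $(t-1)_+$ times a smooth nonnegative cutoff equal to $1$ on $[1/2,3/2]$, and shift the variable by $1$. We obtain polynomials $G_m\ge0$ on $\R$, of degree at most $12m$, such that for $|s|\le1/4$
\[
|G_m(s)-s_+|\lesssim m^{-2}+\Delta_m(s),\qquad\text{and}\qquad G_m(s)\lesssim\Delta_m(s)\ \text{ if }s\le0 .
\]
Write $G_m=q_1^2+q_2^2$ with real polynomials $q_i$. They are uniformly bounded on $[-1/4,1/4]$, so they are at most $e^{O(m)}$ on any fixed bounded subset of $\mathbb C$. Let $\beta_i:=1$, and let $v_i$, $w_i$ and $\hat S$ be the Taylor polynomials at $0$, of degree $\lambda m$, of
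\[
q_i(\zeta)\sqrt\theta\,\xi,\qquad q_i(\zeta)\sqrt\theta\,e_1,\qquad2G_m(\zeta)\theta\,e_1\otimes\xi .
\]
If the integer $\lambda$ is large enough, Cauchy's estimates on the polydisk show that the Taylor remainders are $O(e^{-m})$ on the cube. The field $\hat S$ is divergence-free by \eqref{eq:divfree}, since Taylor truncation preserves this property. In the notation of Proposition~\ref{prop:certificate}, both $Fv_i-w_i$ and $E_2$ are $O(e^{-m})$, and $\hat T=G_m(\zeta)\theta\,\xi\otimes\xi+O(e^{-m})$. Together with \eqref{eq:Pxi}, this gives
\begin{equation}\label{eq:That}
|\hat T-T|\lesssim m^{-2}+\Delta_m(\zeta),\qquad\hat T:P\lesssim|\zeta|\Delta_m(\zeta)+e^{-m}.
\end{equation}

\emph{Step 6: approximation of the strain.} The fields $\bar C$ and $D^2\Wt(\bar C)^{-1}$ are Lipschitz on the cube. By Jackson's theorem, they are within $O(1/m)$ of polynomial fields $C_0$ and $\mathbb H_m$ of degree $O(m)$. Perform two approximate Newton steps,
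\[
C_{l+1}:=C_l-\mathbb H_m\bigl(D\Wt(C_l)-\hat T\bigr),\qquad l=0,1 .
\]
By \eqref{eq:That}, the initial residual $D\Wt(C_0)-\hat T$ is $O(1/m)$. All iterates stay within $O(1/m)$ of $\bar C$, so by Taylor's formula each step multiplies the residual by $O(1/m)$. Hence $\hat C:=C_2$ is a polynomial of degree $O(m)$ with $E_1=O(m^{-3})$. Since $\Gamma$ is Lipschitz,
\[
\mathcal B(\bar C,\hat C)\lesssim|\hat C-\bar C|^2\lesssim|\hat T-T|^2+m^{-6}.
\]
Insert these estimates in \eqref{eq:certificate}, take $\zeta$ as one of the integration variables, and use \eqref{eq:Delta}. With $m$ a small multiple of $r$, we obtain $J-\Jm\lesssim r^{-3}$ for large $r$. The remaining orders are covered by $\Jm\ge0$.
\end{proof}

\section{Examples with polynomial boundary data}\label{sec:examples}

In this section $n=2$ and $W$ is the SVK energy \eqref{eq:svk}, so that $r_{\min}=2$. In Proposition~\ref{prop:certificate} we always take $\hat C:=I+\hat T/2$. Then $E_1=0$ and $\mathcal B(\bar C,\hat C)=|\hat T-T|^2/4$.

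The domain is either the annulus $\rho_1<|x|<\rho_2$, described by $g_1=|x|^2-\rho_1^2$ and $g_2=\rho_2^2-|x|^2$, or the disk described by $g_2$ alone, in which case we set $\rho_1:=0$. Let $\mathcal I:=[\rho_1^2,\rho_2^2]$. By the Markov-Luk\'acs theorem, a polynomial $\beta\ge0$ on $\mathcal I$ is a combination of $t-\rho_1^2$ and $\rho_2^2-t$ with SOS coefficients of degree at most $\deg\beta$. Hence $\beta(|x|^2)$ is a weight of degree at most $2\deg\beta+2$.

\subsection{Radial equilibria}

Identify $\R^2$ with $\mathbb C$, and write $x=\rho e^{\ii\vartheta}$ and $t=\rho^2$. For $k\in\{1,2\}$, consider
\[
y^*=f(\rho)e^{\ii k\vartheta},\qquad\text{with principal stretches }s_1=f'\ge0,\quad s_2=kf/\rho\ge0 .
\]
In the polar frame, let $P:=\diag((1-s_i^2)_+)$. Then $T=2\diag((s_i^2-1)_+)\succeq0$ and $T:P=0$. Put
\[
\sigma(s):=4s(s^2-1)_+,\qquad v_1:=x,\quad v_2:=\ii x,\qquad\omega_1:=x^k,\quad\omega_2:=\ii x^k,
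\]
and define the functions $\gamma_i(t):=s_i\rho^{1-k}$ and $\alpha_i(t):=\sigma(s_i)\rho^{-k-1}$. Then
\[
Fv_i=\gamma_i\omega_i,\qquad T=\sum_i\frac{\alpha_i}{2\gamma_i}\,v_i\otimes v_i,\qquad S=\sum_i\alpha_i\,\omega_i\otimes v_i .
\]
For arbitrary functions $\alpha_i(t)$, the divergence of the last sum is $(2t\alpha_1'+(k+2)\alpha_1-k\alpha_2)\,x^k$. The equilibrium equation is therefore
\begin{equation}\label{eq:radial}
k\alpha_2=2t\alpha_1'+(k+2)\alpha_1,
\end{equation}
or equivalently $\frac{d}{d\rho}(\rho\,\sigma(s_1))=k\sigma(s_2)$. It holds whenever $f>0$ and $q\ge0$ solve
\begin{equation}\label{eq:ode}
f'=\sigma^{-1}(q/\rho),\qquad q'=k\,\sigma(kf/\rho),
\end{equation}
where $\sigma^{-1}:[0,\infty)\to[1,\infty)$ is analytic, including at $0$. This system is locally Lipschitz. On compact subintervals of $(0,\infty)$ it gives $(f^3+q)'\lesssim1+f^3+q$, so its solutions exist for all larger $\rho$. They satisfy $q\in\mathscr C^{1,1}$ and $f\in\mathscr C^{2,1}$, and they are analytic on every compact interval on which $s_2-1$ does not change sign.

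\begin{lemma}[Radial fronts]\label{lem:radial}
Let $y^*$ be a radial relaxed equilibrium, defined for $t$ in a neighborhood of $\mathcal I$ in $[0,\infty)$, and let $t_0=\rho_0^2$ be an interior point of $\mathcal I$. Assume that on this neighborhood:
\begin{enumerate}
\item[(a)] $\gamma_1$ and $\gamma_2$ are positive and $\mathscr C^{1,1}$, while $\alpha_1$ is $\mathscr C^1$ and smooth up to $t_0$ from each side;
\item[(b)] $s_2\le1$ for $\rho\le\rho_0$, $s_2\ge1$ for $\rho\ge\rho_0$, and $s_2'(\rho_0)>0$;
\item[(c)] either $s_1\le1$ for $\rho\le\rho_0$ and $s_1\ge1$ for $\rho\ge\rho_0$, or $\rho_1>0$ and $s_1\ge1$ throughout.
\end{enumerate}
Then the hierarchy has exact rate $r^{-3}$.
\end{lemma}

\begin{proof}
Near the circle $\rho=\rho_0$, the map $y^*$ is $\mathscr C^{2,1}$ by (a). It has a wrinkling front there, with $\zeta=s_2-1$ and $S_0=\alpha_1\omega_1\otimes v_1$. Theorem~\ref{thm:lower} gives the lower bound.

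For the upper bound, multiply $\alpha_1$ by a smooth cutoff equal to $1$ near $\mathcal I$, so that its support is compact in $(0,\infty)$. This is possible on the disk too, since there $\alpha_1=0$ for $t\le t_0$. Redefine $\alpha_2$ by \eqref{eq:radial}. Near $\mathcal I$, both functions are unchanged and nonnegative.

By Lemma~\ref{lem:smoothing}(b), the polynomials $\hat\alpha_i:=\mathcal A_m\alpha_i$ satisfy \eqref{eq:radial}. Hence $\hat S:=\sum_i\hat\alpha_i\,\omega_i\otimes v_i$ is divergence-free. Parts (a) and (d) of that lemma, applied to the positive and negative parts of $\alpha_i$, give $\hat\alpha_i\ge-Mm^{-5}$ on $\mathcal I$ for some constant $M$.

By Jackson's theorem, there are polynomials $\hat\gamma_i$ and $u_i$ of degree at most $m$ within $O(m^{-2})$ of $\gamma_i$ and $1/\gamma_i$ on $\mathcal I$. The polynomial $\hat u_i:=u_i(2-u_i\hat\gamma_i)$ is also within $O(m^{-2})$ of $1/\gamma_i$, and
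\[
1-\hat u_i\hat\gamma_i=(1-u_i\hat\gamma_i)^2=O(m^{-4}).
\]
Set $\beta_i:=\frac12\hat u_i(\hat\alpha_i+Mm^{-5})$ and $w_i:=\hat\gamma_i\omega_i$. For large $m$, the $\beta_i$ are nonnegative on $\mathcal I$, so they define weights. Both $E_2$ and $\beta_i|Fv_i-w_i|^2$ are $O(m^{-4})$. By Lemma~\ref{lem:smoothing}(c),
\[
|\hat T-T|\lesssim m^{-2}+\Delta_m(t-t_0).
\]
Finally, $\hat T:P=\sum_i\beta_i\,t\,(1-s_i^2)_+$. If the $i$-th term is nonzero at $t\in\mathcal I$, then (b) and (c) give $t<t_0$, $(1-s_i^2)_+\lesssim t_0-t$ and $\dist(t,\supp\alpha_i)\gtrsim t_0-t$. By Lemma~\ref{lem:smoothing}(d),
\[
\hat T:P\lesssim|t-t_0|\,\Delta_m(t-t_0).
\]
Now \eqref{eq:certificate} and \eqref{eq:Delta} give $J-\Jm\lesssim r^{-3}$.
\end{proof}

\subsection{Cubic boundary conditions on an annulus}

Let $0<\rho_1<\rho_2$ and $0<\lambda_1<\lambda_2$. We scale the circle of radius $\rho_i$ by the factor $\lambda_i$. This boundary condition is the trace of the cubic, orientation preserving diffeomorphism
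\[
y_\partial(x)=\Bigl(\lambda_1+(\lambda_2-\lambda_1)\frac{|x|^2-\rho_1^2}{\rho_2^2-\rho_1^2}\Bigr)x .
\]

\begin{theorem}[Three regimes in the Lam\'e problem]\label{thm:annulus}
For the energy \eqref{eq:svk} and these boundary data:
\begin{enumerate}
\item[(i)] if $\lambda_2\rho_2-\lambda_1\rho_1\le\rho_2-\rho_1$, then $\Jm=J=0$ for all $r\ge2$;
\item[(ii)] if $\lambda_1<1<\lambda_2$, then the hierarchy has exact rate $r^{-3}$;
\item[(iii)] in all other cases, $0\le J-\Jm\lesssim e^{-cr}$ for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $k=1$. In case (i), let $f$ be affine with $f(\rho_i)=\lambda_i\rho_i$. Then $s_2\le\lambda_2<s_1\le1$. So $T=0$ and $J=0$, and the claim follows from $0\le\Jm\le J$.

Now assume $\lambda_2\rho_2-\lambda_1\rho_1>\rho_2-\rho_1$. Solve \eqref{eq:ode} with $f(\rho_1)=\lambda_1\rho_1$ and $q(\rho_1)=\rho_1\sigma(s)$, where $s\ge\max(1,\lambda_1)$. For the smallest such $s$, the solution is $f=\lambda_1\rho_1+\rho-\rho_1$ if $\lambda_1\le1$, and $f=\lambda_1\rho$ if $\lambda_1\ge1$. In both cases $f(\rho_2)<\lambda_2\rho_2$. Since $q$ is nondecreasing, $f(\rho_2)\to\infty$ as $s\to\infty$. So some $s>1$ gives $f(\rho_2)=\lambda_2\rho_2$, and thus a relaxed equilibrium. It extends slightly beyond $[\rho_1,\rho_2]$ with $q>0$. Hence $f'>1$, and $f-\rho$ is strictly increasing.

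In case (ii), $f-\rho$ has a single zero $\rho_0\in(\rho_1,\rho_2)$, and $s_2'(\rho_0)=(f'(\rho_0)-1)/\rho_0>0$. Lemma~\ref{lem:radial} applies.

In case (iii), we have $\lambda_2\le1$ or $\lambda_1\ge1$. Then $s_2-1$ does not change sign on $[\rho_1,\rho_2]$, so the $\alpha_i$ and $\gamma_i$ are analytic on $\mathcal I$. By Bernstein's theorem, there are polynomials $\hat\alpha_1$, $\hat\gamma_i$ and $\beta_i$ of degree at most $m$ within $O(e^{-cm})$ of $\alpha_1$, $\gamma_i$ and $\alpha_i/(2\gamma_i)$ in $\mathscr C^1(\mathcal I)$. Adding a constant of that size, we may assume $\beta_i\ge0$ on $\mathcal I$. Define $\hat\alpha_2$ from $\hat\alpha_1$ by \eqref{eq:radial}, and set $\hat S:=\sum_i\hat\alpha_i\,\omega_i\otimes v_i$ and $w_i:=\hat\gamma_i\omega_i$. Since $\hat T:P=(\hat T-T):P$, every term on the right of \eqref{eq:certificate} is $O(e^{-cm})$.
\end{proof}

By Remark~\ref{rem:R}, statements (i) and (iii) also hold for $\JmR$ with $R$ large. Case (iii) includes the annuli with $\lambda_2<1$ under radial tension, which are wrinkled everywhere. Thus, in this family, wrinkles alone do not slow the hierarchy down, but the edge of the wrinkled region does. The structure of the radial solution in case (ii), with a single front crossed transversally, parallels the result of Bella and Kohn \cite[Thm.~1]{BellaKohn} for dead loads.

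\subsection{Quadratic boundary conditions on a disk}

Degree two already suffices to produce the rate $r^{-3}$. Unlike the previous one, the following boundary condition is not injective.

\begin{theorem}[Quadratic boundary data]\label{thm:disk}
Consider the energy \eqref{eq:svk} on the unit disk, with
\[
y_\partial(x)=\lambda\,(x_1^2-x_2^2,\ 2x_1x_2),\qquad\lambda>0 .
\]
If $\lambda\le1/2$, then $\Jm=J=0$ for all $r\ge2$. If $\lambda>1/2$, then the hierarchy has exact rate $r^{-3}$.
\end{theorem}

\begin{proof}
Take $k=2$. If $\lambda\le1/2$, both stretches of $y_\partial$ equal $2\lambda\rho\le1$, so $J=0$ and the claim follows as before.

For $\lambda>1/2$, we first construct an equilibrium on the whole plane. For $\rho\le1$, set
\[
f(\rho):=\tfrac18(3\rho^2+2\rho^4-\rho^6),\qquad q:=0 .
\]
Then $\gamma_1=(3+4t-3t^2)/4$ and $\gamma_2=(3+2t-t^2)/4$ are positive. We have $s_1'=\frac34(1-t)(1+5t)\ge0$ and $s_2'=(3+6t-5t^2)/4>0$, so both stretches increase from $0$ to $1$, and the stress vanishes. At $\rho=1$ we have $f=1/2$, $f'=1$ and $f''=0$.

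For $\rho\ge1$, solve \eqref{eq:ode} with $f(1)=1/2$ and $q(1)=0$. Then $q'(1)=0$, $f'(1)=1$ and $f''(1)=0$. So $q$ is $\mathscr C^{1,1}$ and $f$ is $\mathscr C^{2,1}$ across $\rho=1$. For $\rho>1$ we have $s_1=f'\ge1$, and hence $s_2>1$. Thus (a), (b) and (c) of Lemma~\ref{lem:radial} hold with $\rho_0=1$, on every disk of radius greater than $1$.

Let $l_i:=\liminf_{\rho\to\infty}s_i\in[1,\infty]$. Since $s_2=2f/\rho$, we have $l_2\ge2l_1$. Since $\sigma(s_1)=q/\rho$ and $q'=2\sigma(s_2)$, we have $l_1\ge l_2$. Therefore $l_2=\infty$, and there is $\rho_*>1$ with $f(\rho_*)/\rho_*=\lambda$. The map $x\mapsto y^*(\rho_*x)/\rho_*$ is a relaxed equilibrium on the unit disk with the required trace. Lemma~\ref{lem:radial} applies to it with $\rho_0=1/\rho_*$.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusion}

For every energy satisfying Assumptions~\ref{ass:convex} and~\ref{ass:sos}, an arbitrarily small analytic perturbation of the identity boundary condition can turn an exact first relaxation into a hierarchy that needs an order proportional to $\varepsilon^{-1/3}$ to reach accuracy $\varepsilon$. In our examples, the plain SOS relaxation without ball constraint already achieves this rate. Neither exact positivity nor null Lagrangians improve it. The obstruction lies in the use of globally polynomial test functions.

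Several questions are not settled here.
\begin{itemize}
\item \emph{General fronts.} Theorem~\ref{thm:lower} applies to every wrinkling front, whereas the matching upper bound is proved only for the families of Sections~\ref{sec:every} and~\ref{sec:examples}. We do not know whether it holds for all piecewise smooth minimizers.
\item \emph{Polynomial data for every energy.} The data of Theorem~\ref{thm:every} are only shown to be analytic. It is open whether polynomial data can always be used. We have also not determined the rate for the quadratic example on the square computed in \cite{HKKS}.
\item \emph{Other test functions.} The lower bound does not cover piecewise polynomial test functions. It would be useful to know whether a partition that adapts to the front can restore geometric convergence.
\end{itemize}

\end{document}
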